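# Two independent pairs of matrix elements force the semicircle law in basis-invariant ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Superstatistical random-matrix ensembles keep basis invariance at the price of dependence between any two matrix elements. We ask how much of the spectrum of an arbitrary basis-invariant ensemble is fixed by the exact joint law of a few elements. For real, complex and quaternion $N\times N$ matrices, we show that independence of $H_{11}$ from $H_{22}$ and of $H_{12}$ from $H_{13}$ forces the semicircle law, unless the matrix is a constant scalar. With high probability the level staircase is then correct to $O(\log N)$ levels outside a set of energies of small measure. If instead one $2m\times2m$ diagonal block has a superstatistical law, with any inverse-variance distribution, then all but $m-1$ levels follow a semicircle of random radius, with relative error $O(m^{-2}+m\log N/N)$ in the same sense. The spacing distribution is not fixed. For every fixed $m$ we construct basis-invariant ensembles in which any $m$ elements are independent Gaussians, but whose spacing distribution stays away from that of the Gaussian ensemble as $N\to\infty$.

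*Keywords*: Superstatistics, Random-matrix theory, Basis invariance, Pairwise independence, Semicircle law.

## 1. Introduction

By the theorem of Porter and Rosenzweig [1, 2], a basis-invariant ensemble with jointly independent elements is Gaussian. Any other model must give up one of these two properties. Abul-Magd [3] gave up independence, using the superstatistics of Beck and Cohen [4] to let the inverse variance of the elements fluctuate. The resulting level density is a mixture of semicircles. In these ensembles every two elements are already dependent. It is natural to ask whether this is unavoidable, or whether the departure from the Gaussian ensemble could be hidden in correlations of higher order.

Without basis invariance it can be hidden. Take a Gaussian orthogonal matrix $(g_{ij})$ and independent random signs $\sigma_i$, and replace each off-diagonal element by $\sigma_i\sigma_j|g_{ij}|$. The elements remain Gaussian and pairwise independent, but one level is now of order $N$ instead of $\sqrt N$. Invariance with approximate independence does not fix the spectrum either. Meckes and Meckes [5] showed that a few elements of an invariant ensemble are nearly independent Gaussians for almost any prescribed spectrum.

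Semicircle laws for dependent elements are known on the global scale [6] and on local scales [7]. They impose conditions on unboundedly many elements at once. Likewise, the moment method for $k$-wise independent elements needs $k\to\infty$ [8]. For invariant ensembles, Olshanski and Vershik [9] treat infinite matrices. The relation between the level density and the characteristic function at matrices of low rank is developed in [10, 11], where the laws of large numbers for random spectra use every fixed rank. Chen and Li [12] show that an orthogonally invariant ensemble which passes the polynomial tests of degree $C\log N$ becomes close to the Gaussian one after noise is added. We know of no earlier derivation of the semicircle law from invariance and independence of bounded order.

This paper gives such a derivation from two pairs of elements, with an accuracy that is optimal up to a factor $\sqrt{\log N}$ at typical energies (Theorem 1). It also treats blocks of growing size with arbitrary superstatistics (Theorem 2). The proofs compute, in two ways, the probability that a few basis vectors span an almost invariant subspace. In the opposite direction, Theorem 3 shows that no block of fixed size determines the large-$N$ spacing distribution.

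## 2. Superstatistics of finite order

Let $H$ be a random self-adjoint $N\times N$ matrix over the real numbers, complex numbers or quaternions ($\beta=1,2,4$), with levels $E_1\le\dots\le E_N$. For $\beta=4$, Kramers pairs are counted once. We write $\mathrm{Tr}$ for the real part of the trace and $\det$ for the product of the eigenvalues. The ensemble is *invariant* if $UHU^*$ has the law of $H$ for every unitary $U$ over the same field. No density and no moments are assumed.

The Gaussian ensemble $G_N(\eta)$ has density proportional to $\exp(-\eta\,\mathrm{Tr}H^2)$. The superstatistical ensemble of [3] is

$$S_N(f)=\int_0^\infty G_N(\eta)\,f(d\eta),\tag{1}$$

where $f$ is any probability distribution on $(0,\infty)$. Its upper-left $k\times k$ block has law $S_k(f)$.

We call an invariant ensemble *superstatistical of order $k$*, where $k\le N$, if its upper-left $k\times k$ block has law $S_k(f)$ for some $f$. If $f$ is a point mass, we call it *Gaussian of order $k$*. Diagonalizing a self-adjoint test matrix $K$ shows that order $k$ is equivalent to

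$$\mathbb E\,e^{i\,\mathrm{Tr}KH}=\int e^{-\mathrm{Tr}K^2/4\eta}f(d\eta)\qquad\text{whenever }\operatorname{rank}K\le k.\tag{2}$$

A matrix supported on $m$ rows and the corresponding columns has rank at most $2m$. Hence, at order $2m$, any $m$ complete rows have the same joint law as in $S_N(f)$. In particular, so do any $m$ elements.

**Lemma 1.** *Let $H$ be invariant and $N\ge3$. Suppose that $H_{11}$ is independent of $H_{22}$, and $H_{12}$ of $H_{13}$. Then, for some constant $c$, either $H=cI$ almost surely or $H-cI$ is Gaussian of order 2.*

*Proof.* We use Maxwell's functional equation. Let $\psi$ be the characteristic function of $H_{11}$. If $K$ has eigenvalues $a,b,0,\dots,0$, then $\mathbb E e^{i\mathrm{Tr}KH}=\psi(a)\psi(b)$. The matrix with $K_{12}=K_{21}=x$, $K_{13}=K_{31}=y$ and no other entries has nonzero eigenvalues $\pm\sqrt{x^2+y^2}$. The second independence assumption therefore gives

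$$|\psi(\sqrt{x^2+y^2})|^2=|\psi(x)|^2|\psi(y)|^2 .$$

By continuity, $|\psi(x)|^2=e^{-vx^2}$ with $v\ge0$. By Cramér's theorem [13], independent summands of a Gaussian variable are Gaussian. So $H_{11}$ is Gaussian, with some mean $c$ and variance $v$. If $v>0$, then $H-cI$ satisfies (2) with $k=2$ and $\eta=1/(2v)$. If $v=0$, then $u^*Hu=c$ almost surely for each unit vector $u$, and $H=cI$. ∎

## 3. A sum rule for the levels

In Sections 3 and 4, $C$ denotes absolute constants and $\varepsilon_0$ denotes sufficiently small positive absolute constants. For a set $S$ of $m$ indices, put $E_S=(E_i)_{i\in S}$ and

$$W_S=\prod_{i\in S,\ l\notin S}|E_i-E_l|,\qquad a=\frac{\beta(N-m)}2,\qquad D=ma .$$

**Lemma 2.** *Let $H$ be superstatistical of order $2m$. For every symmetric, lower semicontinuous $g:\mathbb R^m\to[0,\infty)$,*

$$\mathbb E\sum_{|S|=m}\frac{g(E_S)}{W_S^{\beta}}\le\Big(\frac ea\Big)^{D}\int(2\eta)^D\langle g\rangle_\eta\,f(d\eta).\tag{3}$$

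*Here $\langle g\rangle_\eta$ is the average over the eigenvalues of $G_m(\eta)$, and $0/0=0$.*

*Proof.* The computation is of Kac–Rice type. Let $A$ be the upper-left $m\times m$ block of $H$, and $B$ the block below it, viewed as a vector in $\mathbb R^{2D}$. Write $g(A)$ for $g$ evaluated at the eigenvalues of $A$. Let $v(r)$ be the volume of a ball of radius $r$ in $\mathbb R^{2D}$.

The pair $(A,B)$ has the same law as in $S_N(f)$. Under $G_N(\eta)$ the two blocks are independent, and the density of $B$ is at most $(2\eta/\pi)^D$. Hence

$$\frac{\mathbb E[g(A);\|B\|<r]}{v(r)}\le\pi^{-D}\int(2\eta)^D\langle g\rangle_\eta f(d\eta).\tag{4}$$

Now condition on $\Lambda=\mathrm{diag}(E_1,\dots,E_N)$. By invariance we may take $H=U^*\Lambda U$ with $U$ Haar distributed. Both $g(A)$ and $\|B\|$ depend only on the uniformly random plane spanned by the first $m$ columns of $U$.

Write this plane as the graph of an $(N-m)\times m$ matrix $Z$ over the coordinate plane indexed by $S$. Then $Z$ has the law of $X_2X_1^{-1}$, where all entries of $X_1,X_2$ are independent with density proportional to $e^{-|x|^2}$. The density of $Z$ is therefore

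$$\pi^{-D}\,\mathbb E\big[\det(X_1^*X_1)^a e^{-\|ZX_1\|^2}\big],$$

which is continuous. The determinant is a product of independent gamma variables of shapes $\beta j/2$, $1\le j\le m$. So the density at $Z=0$ is

$$\pi^{-D}\prod_{j=1}^m\frac{\Gamma(a+\beta j/2)}{\Gamma(\beta j/2)}\ \ge\ \pi^{-D}\Big(\frac ae\Big)^D.\tag{5}$$

The inequality follows by integrating $(\log\Gamma)'(s+b)\ge\log s$, valid for $b\ge\frac12$, over $0<s<a$.

Put $Z=rY$ and let $r\to0$. The eigenvalues of $A$ tend to $E_S$, and

$$r^{-2}\|B\|^2\to\sum_{i\in S,\ l\notin S}(E_l-E_i)^2|Y_{li}|^2 .$$

The set of $Y$ on which this limit is less than 1 has volume $v(1)W_S^{-\beta}$, possibly infinite. Small neighborhoods of different coordinate planes are disjoint. Apply Fatou's lemma, first in $Y$ and then in $\Lambda$. The lower limit of the left side of (4) is at least the quantity (5) times the left side of (3). This proves (3). ∎

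We need two choices of $g$. Throughout, $t\ge0$ and

$$Q(x)=\frac{x^2}4-\frac12 .$$

### 3.1. Fixed inverse variance

Let $H$ be Gaussian of order 2. Use the levels $x_j=2E_j\sqrt{\eta/(\beta N)}$, which amounts to setting $\eta=\beta N/4$. Take $m=1$ and $g(x)=e^{\beta(N-1)x^2/4}$, so that $\langle g\rangle_\eta=\sqrt N$. Then (3) gives

$$\mathbb E\sum_j\frac{e^{\beta(N-1)Q(x_j)}}{\prod_{l\ne j}|x_j-x_l|^\beta}\le\Big(\frac N{N-1}\Big)^{a}\sqrt N\le e^2\sqrt N .$$

By Markov's inequality, with probability at least $1-e^{-t}$,

$$\frac1{N-1}\sum_{l\neq j}\log|x_j-x_l|\ge Q(x_j)-C\,\frac{\log N+t}N\qquad\text{for all }j.\tag{6}$$

### 3.2. Arbitrary inverse-variance distribution

Take $g(x)=(\sum x_i^2)^D$. By homogeneity, $f$ drops out of (3). Under $G_m(\eta)$, the variable $\zeta=\eta\,\mathrm{Tr}A^2$ is gamma distributed with shape $\nu=m/2+\beta m(m-1)/4\le m^2$. The inequality $\zeta^D\le(D/(e\theta))^De^{\theta\zeta}$, with $\theta=D/(D+1)$, gives $\mathbb E\zeta^D\le e(D/e)^D(D+1)^\nu$. Writing $y_S=m^{-1}\sum_{i\in S}E_i^2$, we obtain

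$$\mathbb E\sum_{|S|=m}(y_S/2)^DW_S^{-\beta}\le e\,(D+1)^{m^2}.\tag{7}$$

Put $\delta=(m\log N+t)/N$ and recall that $2m\le N$. With probability at least $1-e^{-t}$,

$$\frac{\log W_S}{m(N-m)}\ge\frac12\log\frac{y_S}2-C\delta\qquad\text{for all }S\text{ with }|S|=m.\tag{8}$$

This statement does not depend on the energy scale.

## 4. Level Density

Let $F$ be the distribution function of the semicircle density $\rho(x)=\sqrt{4-x^2}/2\pi$. Consider a finite list of real numbers, with empirical measure $\mu$ and distribution function $F_\mu$. We call the list *$\varepsilon$-semicircular* if its smallest and largest members lie within $\sqrt\varepsilon$ of $-2$ and $2$, and

$$\mathrm{Leb}\{x:|F_\mu(x)-F(x)|>s\}\le\varepsilon/s\qquad\text{for all }s>0.\tag{9}$$

For $\varepsilon\le\frac12$, integrating (9) bounds the Wasserstein distance $\int|F_\mu-F|\,dx$ by $C\varepsilon\log(1/\varepsilon)$.

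Inequality (6) bounds the derivative of the characteristic polynomial from below at its zeros. Blatt and Totik [14] obtained discrepancy estimates from such a bound combined with an upper bound on the polynomial. We have no upper bound. The next lemma does without one by using the Mhaskar–Saff functional. This functional and the standard facts of potential theory used below can be found in [15].

**Lemma 3.** *Let $0<\varepsilon\le\varepsilon_0$ and $0<h\le\varepsilon^2$. Suppose that*

$$V_h(x):=\int\log(|x-y|+h)\,d\mu(y)\ge Q(x)-\varepsilon$$

*at every member $x$ of the list. Then the list is $C\varepsilon$-semicircular.*

*Proof.* Let $J=[c-r,c+r]$ be the convex hull of the list. The hypothesis gives $\log(2r+h)\ge-\frac12-\varepsilon$, so $r\ge\frac14$. Between consecutive members of the list, $V_h$ is concave and $Q$ is convex. Hence $V_h\ge Q-\varepsilon$ on all of $J$.

Put $V(x)=\int\log|x-y|\,d\mu(y)$, and let $\omega$ be the arcsine distribution on $J$. Since $\omega(I)\le C|I|^{1/2}$ for every interval $I$,

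$$\int(V_h-V)\,d\omega\le\sup_y\int_0^\infty\omega\Big\{x:|x-y|<\frac h{e^s-1}\Big\}ds\le C\sqrt h .$$

Denoting negative parts by a subscript, we get

$$\int(V-Q)_-\,d\omega\le C\varepsilon.\tag{10}$$

The logarithmic potential of $\omega$ equals $\log(r/2)$ on $J$. Therefore

$$-C\varepsilon\le\int(V-Q)\,d\omega=\log\frac r2-\frac{c^2}4-\frac{r^2}8+\frac12\le-\frac{c^2}4-\frac12\Big(\frac r2-1\Big)^2 .$$

This locates both ends of the list. It also gives $J\subset[-3,3]$.

The potential $V_{\rm sc}(x)=\int\log|x-y|\rho(y)\,dy$ satisfies $V_{\rm sc}\le Q$ on $\mathbb R$. Put $w=V-V_{\rm sc}$. By (10), $\int w_-\,d\omega\le C\varepsilon$.

For real $x\notin J$, the balayage of a unit mass at $x$ onto $J$ is the probability measure

$$\omega_x(ds)=\frac{\sqrt{(x-c)^2-r^2}}{|x-s|}\,\omega(ds).$$

It satisfies $\int\log|s-y|\,\omega_x(ds)\ge\log|x-y|-g_J(x)$, with equality for $y\in J$. Here $g_J$ is the Green function of the complement of $J$ with pole at infinity. Since $\mu$ is supported in $J$, we get $w(x)\ge\int w\,d\omega_x$. Consequently

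$$w_-(x)\le C\varepsilon\,\mathrm{dist}(x,J)^{-1/2}\qquad\text{for }x\in[-4,4]\setminus J.$$

Let $\tau$ be the arcsine distribution on $[-4,4]$. On $J$ we have $\tau\le C\omega$, so the two bounds give $\int w_-\,d\tau\le C\varepsilon$. The potential of $\tau$ is constant on $[-4,4]$, so $\int w\,d\tau=0$. Thus

$$\int_0^\pi|w(4\cos\theta)|\,d\theta\le C\varepsilon.\tag{11}$$

Finally, let $b_n$ be the integral of $\cos(n\arccos(y/4))$ against $d\mu-\rho\,dy$. On $(0,\pi)$ we have the Fourier expansions

$$w(4\cos\theta)\sim-2\sum_{n\ge1}\frac{b_n}n\cos n\theta,\qquad \pi(F_\mu-F)(4\cos\theta)\sim-2\sum_{n\ge1}\frac{b_n}n\sin n\theta .$$

These are conjugate functions. Kolmogorov's inequality [16] states that the conjugate of a function $u$ exceeds $s$ in modulus on a set of measure at most $C\|u\|_1/s$. With (11), this gives (9) with $C\varepsilon$ in place of $\varepsilon$. ∎

**Theorem 1.** *Let $H$ be invariant, with $N\ge3$, and not almost surely equal to a constant scalar matrix. Suppose that $H_{11}$ is independent of $H_{22}$, and $H_{12}$ of $H_{13}$. Put*

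$$x_j=\frac{E_j-\mathbb EH_{11}}{\sqrt{\tfrac12\beta N\,\mathrm{Var}\,H_{11}}},\qquad\varepsilon=\frac{\log N+t}N .$$

*If $\varepsilon\le\varepsilon_0$, then with probability at least $1-e^{-t}$ the list $(x_j)$ is $C\varepsilon$-semicircular. On this event, for all $\ell>0$,*

$$\mathrm{Leb}\big\{x:\ |\#\{j:x_j\le x\}-NF(x)|>\ell\big\}\le\frac{C(\log N+t)}{\ell}.\tag{12}$$

*Proof.* By Lemma 1, (6) applies. Taking $j$ with the largest $|x_j|$ gives $\log(2|x_j|)\ge Q(x_j)-C$, so all $|x_j|\le C$. Put $h=N^{-2}$. Inserting the term $l=j$ and changing the normalization from $N-1$ to $N$ costs at most $C\log N/N$. Thus $V_h(x_j)\ge Q(x_j)-C\varepsilon$ for all $j$, and Lemma 3 applies. ∎

In the Gaussian ensembles, the staircase at a bulk energy fluctuates by order $\sqrt{\log N}$ [17]. So (12) cannot be improved by more than a factor of that order. The first independence assumption alone is not enough, since Wishart matrices satisfy it.

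When $\eta$ fluctuates, we cannot condition on it, because it is defined only through the law of a block. The scale of the semicircle has to be extracted from the spectrum itself.

**Theorem 2.** *Let $H$ be superstatistical of order $2m$, with any $f$. Suppose that*

$$\varepsilon=\frac1{m^2}+\frac{m\log N+t}N\le\varepsilon_0 .$$

*With probability at least $1-e^{-t}$ there are a radius $R>0$ and a set $T$ of $m-1$ indices, both depending on the spectrum, such that the numbers $x_i=2E_i/R$ have the following properties. The list $(x_i)_{i\notin T}$ is $C\varepsilon$-semicircular, and $\sum_{i\in T}x_i^2\le2m$.*

*Proof.* Work on the event (8). Since $H\ne0$ almost surely, we may rescale so that $\max|E_i|=1$. Put

$$u_i=\frac1N\sum_l\log(|E_i-E_l|+N^{-3}).$$

We have $N\sum_{i\in S}u_i\ge\log W_S-3m^2\log N$ and $W_S\le2^{m(N-m)}$. So (8) gives $m^{-1}\sum_{i\in S}u_i\ge\frac12\log(y_S/2)-C\delta$.

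For $\gamma>0$, define

$$x_i=\sqrt\gamma\,E_i,\qquad d_i=u_i+\tfrac12\log\gamma-Q(x_i),\qquad z_S=\frac1{2m}\sum_{i\in S}x_i^2 .$$

The last inequality becomes

$$\frac1m\sum_{i\in S}d_i\ge-\frac12(z_S-1-\log z_S)-C\delta.\tag{13}$$

Call $S$ *minimal* if it consists of $m$ indices with the smallest $d_i$, with ties broken in any way. For small $\gamma$, every $S$ has $z_S<1$. For large $\gamma$, a minimal set maximizes $y_S$ and so has $z_S>1$. The set of $\gamma$ at which some minimal set has $z_S\le1$ is closed in $(0,\infty)$, and so is the corresponding set for $z_S\ge1$. These two sets cover $(0,\infty)$, so they intersect. Fix the smallest $\gamma$ in their intersection. This defines $R$.

Any two minimal sets are connected by exchanging tied indices one at a time. Hence either some minimal set has $z_S=1$, or a single exchange takes $z_S$ across 1. In both cases there is a minimal set $S=T\cup\{j\}$ with

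$$|T|=m-1,\qquad d_j=\max_{i\in S}d_i,\qquad z_S\ge1,\qquad\sum_{i\in T}x_i^2\le2m .$$

Put $X=\max_{i\notin T}|x_i|$. Then $0\le z_S-1\le X^2/(2m)$. Every $i\notin T$ has $d_i\ge d_j$, and $d_j$ is at least the average in (13). Therefore, for $i\notin T$,

$$\frac1N\sum_l\log\big(|x_i-x_l|+\sqrt\gamma N^{-3}\big)\ge Q(x_i)-\min\Big(\frac{X^2}{4m},\frac{X^4}{16m^2}\Big)-C\delta.\tag{14}$$

Here $\sqrt\gamma=\max_l|x_l|\le X+\sqrt{2m}$. The arguments of the logarithms are thus at most $3(1+X)$ for $l\notin T$, and at most $3(1+X)\sqrt N$ for $l\in T$. Choosing $i$ with $|x_i|=X$ and using $m\ge2$, we get $\log(3+3X)\ge X^2/8-C$. Hence $X\le C$.

The error in (14) is now at most $C\varepsilon$, and $\sqrt\gamma N^{-3}\le\varepsilon^2$. Deleting the terms $l\in T$ and renormalizing costs at most $Cm\log N/N$. Lemma 3 then applies to $(x_i)_{i\notin T}$. ∎

**Corollary.** *Fix $f$, and let $H_N$ be superstatistical with this $f$, of an order that tends to infinity arbitrarily slowly. Then the empirical distribution of $E_i/\sqrt{\beta N}$ converges in law to the semicircle of radius $\eta^{-1/2}$, where $\eta$ has law $f$.*

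*Proof.* Apply Theorem 2 with $m\to\infty$, $m\le N^{1/3}$ and $t=\log N$. It remains to identify the limiting law of $R$. On the event of the theorem, $N^{-1}\sum x_i^2\to1$ and $N^{-2}\sum x_i^4\to0$.

Given the spectrum, $(H^2)_{11}$ has the law of $\sum\zeta_iE_i^2/\sum\zeta_i$, where the $\zeta_i$ are independent gamma variables of shape $\beta/2$. By Chebyshev's inequality, $4(H^2)_{11}/R^2\to1$ in probability. The first row has the same law as in $S_N(f)$, so $4(H^2)_{11}/(\beta N)$ converges in law to $1/\eta$. Hence so does $R^2/(\beta N)$. ∎

Thus the level density in Eq. (17) of [3] holds, as a weak limit, for this whole class of ensembles. No moment condition is needed, so the Tsallis case is included.

## 5. Nearest-Neighbor-Spacing Distribution

### 5.1. Level repulsion at fixed dimension

At fixed $N$, a small block also forces level repulsion.

**Proposition.** *Fix $N$ and $M\ge1$. Let $s_*$ be the smallest distance from a level with $|E_i|\ge1/M$ to another level, with $s_*=\infty$ if there is no such level. As $u\to0$, the probability that $s_*<u$ and $\max|E_i|\le M$ is $o(u^\beta)$ if $H$ is superstatistical of order 2. It is $O(u^{\beta+1})$ if $H$ is superstatistical of order 4.*

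*Proof.* For a level $i$ that realizes $s_*$, we have $W_{\{i\}}\le s_*(2M)^{N-2}$ on the event $\max|E_l|\le M$. So (7) with $m=1$ gives $\mathbb E[s_*^{-\beta};\max|E_l|\le M]<\infty$, which proves the first claim.

For the second, use (3) with $m=2$ and

$$g(x,y)=(x^2+y^2)^D\,\mathbf 1\big\{|x-y|<uM\sqrt{x^2+y^2}\big\}.$$

The quantity $\eta^D\langle g\rangle_\eta$ does not depend on $\eta$. It is $O(u^{\beta+1})$ because the eigenvalue density of $G_2(\eta)$ contains the factor $|x-y|^\beta$. On the event in question, some pair $S$ has $g(E_S)\ge M^{-2D}$ and $W_S\le(2M)^{2(N-2)}$. ∎

### 5.2. Non-universality at large dimension

Set $\eta=\beta N/4$, write $x_j$ for the levels, and let $s_j=N[F(x_{j+1})-F(x_j)]$ be the unfolded spacings. Fix a continuous, compactly supported function $\varphi$ that vanishes on $[0,1]$ and equals $s$ on $[5,8]$.

**Theorem 3.** *For every $k\ge1$ and $\beta\in\{1,2,4\}$ there is $c>0$ with the following property. For all large $N$ there is an invariant ensemble, Gaussian of order $k$, for which the expectation of $N^{-1}\sum_j\varphi(s_j)$ exceeds its value in $G_N(\eta)$ by at least $c$.*

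For $k=2m$, any $m$ elements on or above the diagonal are independent Gaussians. Multiplying by an independent random factor gives examples with any prescribed $f$, each matrix being unfolded on its own scale.

The proof modifies many small clusters of levels. Constants may now depend on $k$. Put $n=k+1$ and define the cells

$$I_0=[0,1],\qquad I_i=[20+2i,\,21+2i]\quad(1\le i\le n+1).$$

Let $\Omega=I_1\times\dots\times I_n$.

**Lemma 4.** *There is a bounded real function $\chi$ on $\Omega$ with $\int\xi_1\chi(\xi)\,d\xi=1$ such that*

$$\int_\Omega\chi(\xi)\int\exp\big(i\,\mathrm{Tr}\,KU\,\mathrm{diag}(\alpha\xi+\alpha',y)\,U^*\big)\,dU\,d\xi=0\tag{15}$$

*for all $N\ge n$, real $\alpha,\alpha'$, $y\in\mathbb R^{N-n}$ and $K$ of rank at most $k$. Here $dU$ is Haar measure. In particular, $\int\chi=0$.*

*Proof.* On self-adjoint $n\times n$ matrices $X$, let $\mathcal D$ be the constant-coefficient differential operator with $\mathcal De^{\mathrm{Tr}KX}=\det(K)e^{\mathrm{Tr}KX}$. Choose a nonzero, smooth, invariant function $\theta\ge0$, supported where the ordered eigenvalues $\xi(X)$ lie in the interior of $\Omega$. Let $\chi$ be the eigenvalue density of the invariant signed measure $(\mathcal D\theta)(X)\,dX$. It is bounded.

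In (15) we may replace $\mathrm{diag}(\xi)$ by $X$ and integrate against this measure. For fixed $U$, the exponent is $i\alpha\,\mathrm{Tr}K'X$ plus a constant, where $K'$ is the upper-left $n\times n$ block of $U^*KU$. Since $\det K'=0$, integration by parts gives (15).

Cayley's identity [18] states that, for positive definite $X$,

$$\mathcal D(\det X)^s=\prod_{j=0}^{n-1}(s+j\beta/2)\,(\det X)^{s-1}.$$

Differentiate at $s=0$, replace $X$ by $X-z$, and differentiate in $z$. This gives the identity of rational functions

$$\mathcal D\,\mathrm{Tr}(z-X)^{-1}=c_n\,\partial_z\det(X-z)^{-1},\qquad c_n=(n-1)!\,(\beta/2)^{n-1}.$$

Multiplying by $z$ and integrating around the lowest eigenvalue yields

$$\mathcal D\xi_1=\frac{c_n}{\prod_{j>1}(\xi_j-\xi_1)}>0 .$$

So $\int\xi_1\chi=(-1)^n\int\theta\,\mathcal D\xi_1\,dX\ne0$, and we can normalize $\chi$. ∎

*Proof of Theorem 3.* Start from $G_N(\eta)$ and use the variables $\xi=Nx$. Their joint density is proportional to $\prod_{i<j}|\xi_i-\xi_j|^\beta\exp(-\beta\sum\xi_i^2/4N)$. We use three known facts.

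(a) The mean density of the $\xi$'s is bounded on $|\xi|\le3N/2$, uniformly in $N$ [2].

(b) Around $Nx_N$, where $x_N\to x\in(-2,2)$, the $\xi$'s converge in law to the $\mathrm{Sine}_\beta$ process of intensity $\rho(x)$ [19].

(c) Given the points of that process outside a bounded interval, the number of points inside is determined, and their joint density is positive almost everywhere [20].

*Step 1: choosing clusters.* Put $L=2n+23$ and consider the windows $2Lb+[0,L]$, for integers $0\le b\le N/(4L)$. Each window carries translated copies of the cells. Call a window *patterned* if each cell contains exactly one level and the window contains no other level. Its levels in $I_1,\dots,I_n$ are then called *movable*.

By (c), applied to a sufficiently long interval, this pattern has positive probability in the limit process. By (b) and compactness, each window is patterned with probability at least $c_1>0$ for large $N$.

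For a patterned window, let $I$ be the convex hull of its cells $I_1,\dots,I_n$. On $I$ define

$$v(\xi)=\beta{\sum_l}'\log|\xi-\xi_l|-\frac{\beta\xi^2}{4N},$$

where the sum omits the movable levels of this window. All levels in the sum are at distance at least 1 from $I$. By (a), $\sup_I|v''|$ has bounded expectation on the patterned event, since the levels with $|\xi_l|>3N/2$ contribute only $O(1/N)$. Choose $A_1$ so that the window is patterned with $\sup_I|v''|>A_1$ with probability at most $c_1/4$.

Suppose that $\sup_I|v''|\le A_1$ but $\sup_I|v'|>A_2$, with $A_2$ large. Given all other levels, the log-density of the level in $I_1$ is then monotone, with slope at least $A_3=A_2-LA_1-\beta n$ in modulus. With conditional probability at least $1-1/e$, this level lies within $1/A_3$ of an end of its cell. By (a), the supposed event has probability at most $C/A_3$. We can therefore fix $A_2$ so that each window is patterned with $\sup_I|v'|\le A_2$ with probability at least $c_1/2$.

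*Step 2: making clusters independent.* Condition on the set of patterned windows and on all levels that are not movable. Call this information $\mathcal F$. The movable levels $\xi^b$ of window $b$ range over a translate of $\Omega$, whose center we denote by $o^b$. Put $\Phi(\xi,\xi')=\beta\sum_{i,j}\log|\xi_i-\xi_j'|$ and

$$J_{bb'}=\Phi(\xi^b,\xi^{b'})-\Phi(\xi^b,o^{b'})-\Phi(o^b,\xi^{b'})+\Phi(o^b,o^{b'})+\frac{C_0}{(b-b')^2}.$$

The mixed second derivatives of $\Phi$ are $O((b-b')^{-2})$. So we can choose $C_0$ such that $0\le J_{bb'}\le2C_0(b-b')^{-2}$. The conditional density of the movable levels is proportional to

$$\prod_bp_b(\xi^b)\prod_{b<b'}e^{J_{bb'}}.\tag{16}$$

Here $p_b$ is the probability density proportional to $\prod_{i<j}|\xi_i-\xi_j|^\beta\prod_ie^{v_b(\xi_i)}$. The potential $v_b$ is $v$ with the movable levels of the other windows placed at the centers of their cells.

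The function $v_b$ is $\mathcal F$-measurable, and $|v_b'-v'|\le C_1$ because $\sum_{b'\ne b}(b-b')^{-2}$ is bounded. Call a patterned window *good* if $\sup_I|v_b'|\le A_2+C_1$. By Step 1, each window is good with probability at least $c_1/2$. For a good window, $p_b\ge c_2>0$ on its whole box.

We now use the Fortuin–Kasteleyn expansion, in the form of Edwards and Sokal [21]. Given all levels, independently join each pair of patterned windows by a bond with probability $1-e^{-J_{bb'}}$. Given $\mathcal F$ and the bonds, the density (16) is replaced by one proportional to

$$\prod_bp_b(\xi^b)\prod_{\text{bonds}}(e^{J_{bb'}}-1).$$

So the windows without bonds are conditionally independent of each other and of the rest, with densities $p_b$. Whatever the levels, a patterned window has no bond with probability $\exp(-\sum_{b'}J_{bb'})\ge c_3>0$. The set $\mathcal B$ of good windows without bonds thus satisfies $\mathbb E|\mathcal B|\ge c_4N$.

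*Step 3: modifying the clusters.* Keep the law of $\mathcal F$ and of the bonds. For each $b\in\mathcal B$, replace $p_b$ by the probability density

$$p_b+\kappa\,\chi(\,\cdot-2Lb),\qquad\kappa=c_2/\|\chi\|_\infty .$$

Conjugate the diagonal matrix of the resulting levels $x=\xi/N$ by an independent Haar matrix. This defines an invariant ensemble.

Expand the product over $b\in\mathcal B$. By (15), a term containing a factor $\chi$ contributes nothing to $\mathbb Ee^{i\mathrm{Tr}KH}$ when $\operatorname{rank}K\le k$. The remaining term gives the Gaussian value. By (2), the new ensemble is Gaussian of order $k$.

On all windows, $0.27<\rho<0.32$. In a patterned window, the unfolded spacing between the levels in $I_0$ and $I_1$ therefore lies in $[5,8]$, and the next $n$ spacings lie in $[0,1]$. Given $\mathcal F$, it follows that

$$\sum_j\varphi(s_j)=\text{const}+\sum_{b\text{ patterned}}NF(\xi_1^b/N).$$

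By Taylor's formula and Lemma 4, each $b\in\mathcal B$ raises the conditional expectation of this sum by $\kappa[\rho(2Lb/N)+O(1/N)]\ge\kappa/4$. The theorem follows with $c=\kappa c_4/4$. ∎

## 6. Summary and Conclusion

We have examined what the exact law of a few elements implies for the spectrum of a basis-invariant ensemble. If two particular pairs of elements are independent, and the matrix is not a constant scalar, the level staircase follows the semicircle law to $O(\log N)$ levels at most energies. The pairwise dependence of the superstatistical ensembles is therefore unavoidable in any basis-invariant model with another level density. A superstatistical block of size $2m$ forces all but $m-1$ levels onto a semicircle of random radius, with error $O(m^{-2}+m\log N/N)$ in the sense of (9), uniformly in the inverse-variance distribution.

At fixed $N$, a block of size four also forces level repulsion of at least the Wigner strength away from the origin. At large $N$, however, no block of fixed size determines the spacing distribution.

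We have not shown that the term $m^{-2}$ or the accuracy $\sqrt{\log N/N}$ at the spectral edges is optimal. The departure from the Gaussian spacing law in Theorem 3 is independent of $N$ but may be small. It remains open whether an invariant ensemble with pairwise independent elements can reach Poisson statistics as $N\to\infty$.
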